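# Differential Privacy Guarantees for Stochastic Gradient Langevin Dynamics without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Rényi privacy loss of the last iterate of noisy stochastic subgradient descent on strongly convex losses that need not be differentiable. For nondifferentiable losses, the published amplification-by-iteration bound contains a term that does not decrease with the number $n$ of records. We remove this term at every noise level. For the regularized unconstrained problem, and any fixed ratio between the gradient step and the noise, the privacy loss is $\alpha L^2/(\lambda n^2\sigma^2)$ up to a polylogarithmic factor, however long the algorithm runs. For small step sizes we also allow projections and find the optimal leading constant, which is that of smooth full-batch gradient descent.

## 1. Introduction

Composition bounds for noisy stochastic gradient descent (Abadi et al., 2016) grow with the training time $T=\sum_k\eta_k$. When only the last iterate is released, old gradient queries can be forgotten (Feldman et al., 2018). Chourasia et al. (2021) showed that the privacy loss then stays bounded for full-batch descent on smooth, strongly convex losses.

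Ryffel, Bach and Pointcheval (2022) studied the minibatch algorithm, DP-SGLD. For $L$-Lipschitz, $\lambda$-strongly convex, $\beta$-smooth losses and $\eta_k<1/\beta$, their main theorem states $(\alpha,\varepsilon)$-Rényi differential privacy with
$$\varepsilon=\frac{4\alpha L^2}{\lambda n^2\sigma^2}\big(1-e^{-\lambda T/2}\big).\tag{1}$$
Ye and Shokri (2022) pointed out that its proof applies a full-batch log-Sobolev constant to a mixture, and proved other convergent bounds. Altschuler and Talwar (2022) obtained the order of (1) up to logarithms, for a range of $\alpha$. Bok, Su and Altschuler (2024) found the exact loss for full batches.

These results need smoothness, which excludes the hinge and quantile losses. Ryffel et al. list its removal as an open problem. Chien and Li (2025) allow Hölder continuous gradients. Asoodeh and Diaz (2023) allow arbitrary losses on a bounded domain, through a one-step contraction that degenerates exponentially when the noise is small relative to the diameter. The closest work is that of Bravo, Flores-Mella and Guzmán (2025). Their bound for nondifferentiable convex losses has an additive term $\alpha\eta L^2/\sigma^2$, times a logarithm, which survives as $n\to\infty$. They show that no choice of shifts in their argument removes it. In contrast, the exact Gibbs distribution is private without smoothness (Gopi et al., 2022).

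**Contributions.** We prove guarantees of the form (1) with no regularity assumption on the subgradients.

- **Every noise level** (Theorem 3.1). For the regularized unconstrained problem with constant step size, the privacy loss is at most $\frac{\alpha L^2}{\lambda n^2\sigma^2}\operatorname{polylog}\frac{d}{\eta\lambda}$ at all times. The exponent depends only on $\eta L^2/\sigma^2$, which may be any constant. The noise does not have to dominate the gradient step.
- **The optimal constant** (Theorem 3.2). For small, possibly varying step sizes and any convex constraint, the loss is at most $(1+o(1))\frac{2\alpha L^2}{\lambda n^2\sigma^2}\tanh\frac{\lambda T}2$. The step-size condition does not involve $n$, $d$ or $T$.
- **Lower bounds** (Proposition 3.3). This constant is attained for every batch size. With minibatches, both theorems restrict $\alpha$, and we show that some restriction is necessary.

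## 2. Preliminaries

For $a>1$, write $a^*=a/(a-1)$, $M_a(\mu\|\nu)=\int(d\mu/d\nu)^a\,d\nu$ and $R_a=\frac1{a-1}\log M_a$. We set $R_1=\mathrm{KL}$. The quadratic Wasserstein distance is $W$. The letter $C$ denotes universal constants that may change from line to line.

**Definition 2.1** (Mironov, 2017). An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-Rényi differentially private (RDP) if $R_\alpha(\mathcal A(\mathcal D')\|\mathcal A(\mathcal D))\le\varepsilon$ whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record.

We use data processing, adaptive composition, the joint convexity of $M_a$, and $R_a(\mathcal N(u,I)\|\mathcal N(0,I))=a\|u\|^2/2$. Hölder duality gives, for $1\le p<p'$ and $b=p'/(p'-p)$,
$$\sup_{g\ge0}\ \|g\|_{L^p(\mu)}\big/\|g\|_{L^{p'}(\nu)}=e^{R_b(\mu\|\nu)/p'}.\tag{2}$$

**Definition 2.2.** For a Markov kernel $P$ with input law $\mu$, let $\|P\|_{p\to q}$ be the norm of $P:L^p(\mu P)\to L^q(\mu)$. The kernel is *$\Lambda$-hypercontractive under $\mu$* if $\|P\|_{p\to1+\Lambda(p-1)}\le1$ for all $p\ge1$.

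## 3. Privacy analysis of noisy stochastic subgradient descent

Let $\mathcal C\subseteq\mathbb R^d$ be closed and convex. We assume that
$$\ell(\theta,\mathbf x)=f(\theta,\mathbf x)+\tfrac{\lambda_0}2\|\theta\|^2,\qquad0\le\lambda_0\le\lambda,$$
is $\lambda$-strongly convex on $\mathcal C$, and that $\nabla f$ is a measurable choice of subgradients with norm at most $L$. The case $\lambda_0=0$ is the loss class of (1) without smoothness. The case $\lambda_0=\lambda$ is a convex Lipschitz loss with a ridge penalty.

Let $\mathcal L_{\mathcal B}$ be the average loss over $\mathcal B$. DP-SGLD draws independent uniform batches $\mathcal B_k$ of $m$ distinct records out of $n$, iterates
$$\theta_{k+1}=\Pi_{\mathcal C}\big(\theta_k-\eta_k\nabla\mathcal L_{\mathcal B_k}(\theta_k)+\sqrt{2\eta_k}\,\sigma Z_k\big),\qquad Z_k\sim\mathcal N(0,I_d),$$
and releases $\theta_K$. Throughout, $\eta_k\le1/(2\lambda)$, and $\rho$ is a number with $\eta_kL^2/\sigma^2\le\rho^2$ for all $k$. Put $t_k=\sum_{l<k}\eta_l$ and $T=t_K$. On the dataset $\mathcal D$, let $\mu_k$ be the law of $\theta_k$ and $P_{i,j}$ the kernel from step $i$ to step $j$. Primes refer to $\mathcal D'$.

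The strategy is to cut the run into blocks and use composition inside each block. Hypercontractivity of the block kernels then discounts old blocks geometrically. It takes the place of the log-Sobolev inequality in earlier analyses (Vempala and Wibisono, 2019; Chourasia et al., 2021). Complete proofs are in the appendices.

### 3.1 From hypercontractivity to privacy

We first need a sampled Gaussian bound (compare Mironov et al., 2019) with the sharp leading constant for replacement of a record.

**Lemma 3.1** (One step). *Let $\Delta^2=2\eta_kL^2/(m^2\sigma^2)$. If $a>1$ and $a\Delta^2\le1/16$, then for all $x\in\mathcal C$,*
$$R_a\big(P'_{k,k+1}(x)\,\|\,P_{k,k+1}(x)\big)\le(1+C\sqrt a\,\Delta)\,\frac{a\eta_kL^2}{n^2\sigma^2}.$$
*If $m=n$, this holds for all $a$ with $C=0$.*

**Lemma 3.2** (Chaining). *Suppose that the divergence in Lemma 3.1 is at most $a\chi\eta_k$ for all $k$, $x$ and $1<a\le2\alpha$. Let $0=k_0<\dots<k_B=K$ and $0=w_0<\dots<w_B$. Suppose that $P_{k_{b-1},k_b}$ is $(w_b/w_{b-1})$-hypercontractive under $\mu_{k_{b-1}}$ for $b\ge2$. If $1<a_1\le\dots\le a_B\le2\alpha$ and $\sum_b\frac{w_b-w_{b-1}}{a_b-1}\le\frac{w_B}{\alpha-1}$, then*
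$$R_\alpha(\mu'_K\|\mu_K)\le\frac{\alpha\chi}{\alpha-1}\sum_{b=1}^B(a_b-1)(t_{k_b}-t_{k_{b-1}}).$$

Couplings will only give operator norms close to $1$. Any excess over $1$ would produce a privacy term independent of $n$. The next lemma, in the spirit of Rothaus (1985) and Wang (2004), removes the excess.

**Lemma 3.3** (Tightening). *Let $1<\Lambda'<\Lambda$. Suppose that a sequence of kernels $P_j$, each with its own input law, satisfies $\limsup_j\|P_j\|_{p\to1+\Lambda(p-1)}\le1$ for every $p>1$. Then $P_j$ is $\Lambda'$-hypercontractive for all large $j$.*

*Consequently, there is a universal $a_0>1$ such that $P$ is $4$-hypercontractive under $\mu$ whenever*
$$\iint M_{a_0}(P(x)\|P(y))\,d\mu(x)\,d\mu(y)\le1+1/a_0.$$

Rescaling space and time reduces the problem to $\lambda=2\sigma^2=1$, without changing $\eta_k\lambda$ or $\eta_kL^2/\sigma^2$. **Lemmas 3.4–3.6 and Propositions 3.1–3.2 use these units.** Write $M^a_{i,j}(x,y)=M_a(P_{i,j}(x)\|P_{i,j}(y))$.

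The last general tool is the shift argument of Feldman et al. (2018) and Altschuler and Chewi (2023), stopped before the trajectories meet.

**Lemma 3.4** (Shifts). *Let $i<l$, $\tau=t_l-t_i$ and $x,y\in\mathcal C$. There is a law $Q_{x,y}$ that can be coupled with $P_{i,l}(x)$ within distance $2\rho\sqrt\tau$ and satisfies $R_a(Q_{x,y}\|P_{i,l}(y))\le\frac{a\|x-y\|^2}{e^{2\tau}-1}$ for all $a\ge1$. Hence, for $j>l$ and $a>1$,*
$$M^a_{i,j}(x,y)\le\exp\Big(\frac{a(a-1)\|x-y\|^2}{e^{2\tau}-1}\Big)\sup_{\|x'-y'\|\le2\rho\sqrt\tau}M^a_{l,j}(x',y').\tag{3}$$

### 3.2 Privacy guarantee at every noise level

Here $\mathcal C=\mathbb R^d$, $\lambda_0=\lambda$, $\eta_k=\eta$ and $\rho\ge1$. Iterating (3) costs order $\rho^2$ at each dyadic time scale. It therefore shows only that two runs overlap with probability $(\eta\lambda)^{O(\rho^2)}$. We improve this to an inverse polylogarithm by using the fact that all steps share one average loss.

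Define $h\in[\eta,2\eta]$ by $e^{-h}=1-\eta$. In the variable $X=\sqrt{2-\eta}\,\theta$, one step is the kernel $P$ given by
$$X_{k+1}=e^{-h}\big(X_k-h\nabla V_{\mathcal B_k}(X_k)\big)+\sqrt{1-e^{-2h}}\,Z_k.$$
Here $V_{\mathcal B}$ is a rescaled batch average of $f$. It is convex and $G$-Lipschitz, where $hG^2=8\rho^2$.

By mollification, choose a smooth convex $G$-Lipschitz function $V$ with $|V-V_{\mathcal D}|\le1$. Let $S_t$ be the semigroup of $dY=-(Y+\nabla V(Y))\,dt+\sqrt2\,dB_t$. It is reversible for $\pi\propto e^{-V(x)-\|x\|^2/2}$. Put $\mathcal F(\nu)=\mathrm{KL}(\nu\|\pi)$.

The next lemma localizes an averaged entropy bound of Durmus, Majewski and Miasojedow (2019).

**Lemma 3.5** (Local entropy). *Let $\mathcal F(\zeta)<\infty$, let $u\ge1$ be an integer, and set $s=uh$ and $e_u=W^2(\zeta,\zeta S_s)/s$. For any law $\nu$,*
$$\max_{0\le l\le u}\frac{W^2(\nu P^l,\zeta)}s+\frac1u\sum_{l=1}^u\mathrm{KL}(\nu P^l\|\zeta S_{2s})\le C\Big(\rho^2+e_u+\frac{W^2(\nu,\zeta)}s\Big).$$

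Let $D=2+G+\sqrt{2d}$. Let $N$ be the least power of two with $Nh\ge C_0\rho^2\log D$, where $C_0$ is a large universal constant.

**Proposition 3.1** (Overlap). *If $\|x\|,\|y\|\le8D$, then*
$$\mathrm{TV}\big(P^{4N}(x),P^{4N}(y)\big)\le1-(2+\log_2N)^{-\exp(C\rho^2)}.$$

*Sketch of proof.* We adapt the growth argument of Krylov and Safonov (1980), replacing balls by $S_t$ so that its constants do not depend on the dimension. Consider the set where the density of the chain is at least $e^{-b}$. Near a point outside this set, take the smallest scale at which the set has noticeable mass. Shifts bring the chain from that scale to a smaller one. There, Lemma 3.5 prevents the chain from staying inside the set. So raising $b$ by $O_\rho(\log\log N)$ enlarges the set by a fixed amount, until it fills most of the space.

**Theorem 3.1** (Privacy at every noise level). *Let $\mathcal C=\mathbb R^d$ and $\ell=f+\frac\lambda2\|\cdot\|^2$, with $f$ convex and $L$-Lipschitz. Run DP-SGLD with constant step size $\eta\le1/(2\lambda)$, from $\theta_0=0$ or $\theta_0\sim\mathcal N(0,\frac{2\sigma^2}\lambda I_d)$. Suppose that $m=n$ or $64\alpha\eta L^2\le m^2\sigma^2$. Then, for every $K$, the algorithm is $(\alpha,\varepsilon)$-RDP with*
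$$\varepsilon=\frac{\alpha L^2}{\lambda n^2\sigma^2}\Big(\log\frac{4d}{\eta\lambda}\Big)^{\exp(C\rho^2)},\qquad\rho^2=\max\Big\{1,\frac{\eta L^2}{\sigma^2}\Big\}.$$

### 3.3 Sharp privacy guarantee for small step sizes

We return to general $\mathcal C$, $\lambda_0$ and $\{\eta_k\}$. For small $\rho$, the noise merges nearby trajectories with high probability at every scale. The costs in (3) then no longer accumulate.

**Lemma 3.6** (Harnack inequality). *For $a>1$ and $\delta\in(0,1)$ there are $A,\rho_0>0$, depending only on $a$ and $\delta$, such that for $\rho\le\rho_0$ and all $i<j$,*
$$M^a_{i,j}(x,y)\le(1+\delta)\exp\big(A\|x-y\|^2/(t_j-t_i)\big).$$

Following Wang (1997), we combine this with concentration to bound operator norms. Lemma 3.3 then gives the next statement.

**Proposition 3.2** (Hypercontractivity). *Let $\kappa\in(0,1)$ and $w(t)=e^{2(1-\kappa)t}-1$. There is $c(\kappa)>0$ with the following property. If $\theta_0$ is deterministic, $\rho$ and all $\eta_k$ are at most $c(\kappa)$, $t_i\ge\kappa$ and $\kappa\le t_j-t_i\le3\kappa$, then $P_{i,j}$ is $w(t_j)/w(t_i)$-hypercontractive under $\mu_i$.*

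**Theorem 3.2** (Sharp privacy guarantee). *For every $\kappa>0$ there is $c\in(0,1/2]$, depending only on $\kappa$, such that the following holds. If $\theta_0$ is independent of the data and*
$$\eta_k\le c\,\min\Big\{\frac1\lambda,\ \frac{\sigma^2}{L^2},\ \frac{m^2\sigma^2}{\alpha L^2}\Big\}\quad\text{for all }k,$$
*then DP-SGLD is $(\alpha,\varepsilon)$-RDP with*
$$\varepsilon=(1+\kappa)\,\frac{2\alpha L^2}{\lambda n^2\sigma^2}\tanh\frac{\lambda T}2.$$
*The third term of the minimum can be dropped if $m=n$.*

**Proposition 3.3** (Lower bounds). *Let $\mathcal C=\mathbb R$, $\theta_0=0$, $\eta_k=\eta$ and $\ell(\theta,\mathbf x)=\frac\lambda2\theta^2-\mathbf x\theta$ with $|\mathbf x|\le L$. Put $\underline\varepsilon=(1-\frac{\eta\lambda}2)\frac{2\alpha L^2}{\lambda n^2\sigma^2}\tanh\frac{\lambda T}2$. There are neighboring datasets with*
$$R_\alpha(\mu'_K\|\mu_K)\ge\max\Big\{\underline\varepsilon,\ \frac{n^2}{m^2}\,\underline\varepsilon-\alpha^*K\log\frac nm\Big\}.$$

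**Discussion.** The bound of Theorem 3.2 is at most $0.61(1+\kappa)$ times (1) for every $T$, and the ratio tends to $(1+\kappa)/2$ as $T\to\infty$. By the first lower bound, its constant is optimal, and Theorem 3.1 is optimal for long runs up to the polylogarithmic factor.

The second lower bound explains the restriction on $\alpha$. When $\lambda T$ is of order one, the loss is larger by a factor of order $n^2/m^2$ once $(\alpha-1)\eta L^2/(m^2\sigma^2)\ge C\log(n/m)$.

Both theorems describe rates and are not numerical accountants. The constant $c$ comes from a compactness argument, and the exponent in Theorem 3.1 grows quickly with $\rho$. For smooth losses with $\eta<1/\beta$ and large $\rho$, the earlier bounds remain better.

## 4. Utility analysis for noisy stochastic subgradient descent

Because the privacy bound is uniform in $K$, the noise can be fixed before the length of the run is chosen. This gives the rate that Ryffel et al. derive for smooth losses and decreasing step sizes.

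**Corollary 4.1.** *Let $\lambda_0=0$ and $\sigma^2=3\alpha L^2/(\lambda n^2\varepsilon)$. Let $\eta$ be a constant step size allowed by Theorem 3.2 with $\kappa=1/2$. Stop at an independent time $\hat K\in\{0,\dots,K-1\}$ with $\Pr(\hat K=k)\propto(1-\eta\lambda)^{-k}$. The output is $(\alpha,\varepsilon)$-RDP, and*
$$\mathbb E\,\mathcal L_{\mathcal D}(\theta_{\hat K})-\min_{\mathcal C}\mathcal L_{\mathcal D}\le\frac{3\alpha(d+1)L^2}{\lambda n^2\varepsilon}+\frac{2L^2}{\lambda(e^{\lambda\eta K}-1)}.$$

*Proof.* Privacy follows from Theorem 3.2 and joint convexity. Let $\theta^*$ be the minimizer and $r_k=\mathbb E\|\theta_k-\theta^*\|^2$. Strong convexity gives $r_0\le4L^2/\lambda^2$ and
$$r_{k+1}\le(1-\eta\lambda)r_k-2\eta\,\mathbb E[\mathcal L_{\mathcal D}(\theta_k)-\mathcal L_{\mathcal D}(\theta^*)]+\eta^2L^2+2\eta\sigma^2d.$$
Multiply by $(1-\eta\lambda)^{-k-1}$, sum over $k$, and use $\eta L^2\le\sigma^2$. ∎

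## 5. Conclusion

Smoothness is not needed for a time-uniform $1/n^2$ privacy guarantee. For small step sizes, neither nonsmoothness nor minibatching changes the leading term. For any fixed value of $\eta L^2/\sigma^2$, they cost at most a polylogarithmic factor in the unconstrained problem. We do not know the true size of this factor, or whether Theorem 3.1 extends to projections and varying step sizes.

## A. (Proofs) From hypercontractivity to privacy

### Proof of Lemma 3.1

The case $m=n$ is the Gaussian mechanism. Otherwise let $q=m/n$. Generate the batch by drawing $m$ of the shared records, marking one uniformly, and replacing it by the differing record with probability $q$. Condition on the first two choices and discard the projection. After an affine map, we must compare
$$Q=(1-q)\mathcal N(0,I)+q\,\mathcal N(u,I)$$
with the analogous $Q'$, where $\|u\|,\|u'\|,\|u-u'\|\le\Delta$.

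Let $\bar Q=\mathcal N(qu,I)$ and $y=\langle u,z\rangle-\|u\|^2/2$. Then
$$r(z):=\log\frac{dQ}{d\bar Q}=\big[\log(1-q+qe^y)-qy\big]-\tfrac12q(1-q)\|u\|^2.$$
The bracket and its derivative vanish at $y=0$, and its second derivative lies in $[0,\min\{1/4,qe^{|y|}\}]$. Thus
$$|r|\le\tfrac12(y^2+\Delta^2)\min\{1/4,\,qe^{|y|}\}.$$
Under $\bar Q$ we have $|y|\le\Delta(1+|g|)$ for a standard normal $g$. Hence $\mathbb E_{\bar Q}[r^2e^{b|r|}]\le Cq^2\Delta^4$ when $1<b\le\Delta^{-2}$.

For $t\in\{b,1-b\}$, Taylor's formula gives
$$|e^{tr}-1-t(e^r-1)|\le\tfrac12b(b-1)r^2e^{b|r|}.$$
Since $\mathbb E_{\bar Q}e^r=1$, both $R_b(Q\|\bar Q)$ and $R_b(\bar Q\|Q)$ are at most $Cbq^2\Delta^4$. The same holds for $Q'$ and $\bar Q'=\mathcal N(qu',I)$. Also $R_b(\bar Q'\|\bar Q)\le bq^2\Delta^2/2$ for all $b$.

Let $s=\sqrt a\,\Delta\le1/4$. Apply (2) along $Q',\bar Q',\bar Q,Q$, raising the exponent from $1$ to $a^*$ in increments $s/(a-1)$, $(1-2s)/(a-1)$ and $s/(a-1)$. The two outer orders are at most $a/s\le\Delta^{-2}$. We obtain
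$$R_a(Q'\|Q)\le\frac{aq^2\Delta^2}2\Big(\frac1{1-2s}+\frac{C\Delta^2}s\Big)\le(1+Cs)\frac{aq^2\Delta^2}2.\qquad∎$$

### Proof of Lemma 3.2

Put $p_b=1+w_b^{-1}\sum_{c\le b}\frac{w_c-w_{c-1}}{a_c-1}$. Then $p_1=a_1^*$, $p_b\ge a_b^*$ and $p_B\le\alpha^*$. For $b\ge2$,
$$w_{b-1}(p_{b-1}-a_b^*)=w_b(p_b-a_b^*).$$
For $g\ge0$, let $g_b=P'_{k_b,K}\,g$ and $c_b=\chi(a_b-1)(t_{k_b}-t_{k_{b-1}})$. Composition and (2) give the pointwise bound
$$g_{b-1}\le e^{c_b}\big(P_{k_{b-1},k_b}\,g_b^{a_b^*}\big)^{1/a_b^*}.$$
For $b\ge2$, hypercontractivity with exponents $p_b/a_b^*$ and $p_{b-1}/a_b^*$ yields
$$\|g_{b-1}\|_{L^{p_{b-1}}(\mu_{k_{b-1}})}\le e^{c_b}\|g_b\|_{L^{p_b}(\mu_{k_b})}.$$
For $b=1$, Jensen's inequality gives $\int g_0\,d\mu_0\le e^{c_1}\|g_1\|_{L^{p_1}(\mu_{k_1})}$. Therefore $\int g\,d\mu'_K\le e^{\sum_bc_b}\|g\|_{L^{\alpha^*}(\mu_K)}$, and (2) concludes. ∎

### Proof of Lemma 3.3

We omit the index $j$, and $o(\cdot)$ refers to $j\to\infty$.

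*Step 1: on centered functions, $\limsup\|P\|_{2\to2}\le\Lambda^{-1/2}$.* Let $p_0=1+1/\Lambda$, and let $\varphi$ be centered with $\|\varphi\|_2=1$. Let $\varphi_1$ and $\varphi_2$ be the centerings of $\varphi1_{|\varphi|\le A}$ and $\varphi1_{|\varphi|>A}$. Then
$$\|P\varphi_2\|_2\le(1+o(1))\|\varphi_2\|_{p_0}\le(2+o(1))A^{1-2/p_0}.$$
For small $s>0$,
$$1+s^2\|P\varphi_1\|_2^2\le(1+o(1))\|1+s\varphi_1\|_{p_0}^2\le(1+o(1))\big(1+s^2/\Lambda+O_A(s^3)\big).$$
Let $j\to\infty$, then $s\to0$, then $A\to\infty$.

*Step 2: for fixed $1<p\le q<1+\Lambda(p-1)$, eventually $\|P\|_{p\to q}\le1$.* Otherwise, along a subsequence, some $g\ge0$ of mean one has $\|Pg\|_q>\|g\|_p$. Let $p_-=1+(q-1)/\Lambda<p$. Interpolation between $L^1$ and $L^p$ gives a fixed $\vartheta<1$ with
$$\|g\|_p<(1+o(1))\|g\|_{p_-}\le(1+o(1))\|g\|_p^\vartheta.$$
So $\|g\|_p\to1$. Put $\varphi=g-1$, $\Psi_p(t)=(|1+t|^p-1-pt)/p$ and $\mathcal E=\mathbb E\Psi_p(\varphi)$. Then $\mathcal E>0$ and $\mathcal E\to0$.

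Fix a small $\tau>0$. Split $\varphi$ into $\varphi_1=\varphi1_{|\varphi|\le\tau}$ and $\varphi_2=\varphi1_{|\varphi|>\tau}$. Comparison with $\Psi_p$ gives
$$\tfrac{p-1}2\|\varphi_1\|_2^2\le(1+O(\tau))\mathcal E,\qquad\mathbb E|\varphi_2|^s=O_\tau(\mathcal E)\quad(1\le s\le p).$$
For $1<r\le q$, take $s=1+(r-1)/\Lambda<r$. The hypothesis gives $\mathbb E|P\varphi_2|^r=O_\tau(\mathcal E^{r/s})=o(\mathcal E)$. Since $\Psi_q(t)=O(|t|^{\min(q,2)}+|t|^q)$, we get $\mathbb E\Psi_q(P\varphi_2/\tau)=o(\mathcal E)$.

Next, $|\mathbb E\varphi_1|=|\mathbb E\varphi_2|=O_\tau(\mathcal E)$. Step 1 therefore gives $\|P\varphi_1\|_2^2\le\|\varphi_1\|_2^2/\Lambda+o(\mathcal E)$. By convexity of $\Psi_q$ and $|P\varphi_1|\le\tau$,
$$\mathbb E\Psi_q(P\varphi)\le(1-\tau)\mathbb E\Psi_q\Big(\frac{P\varphi_1}{1-\tau}\Big)+\tau\,\mathbb E\Psi_q\Big(\frac{P\varphi_2}\tau\Big)\le\frac{(1+O(\tau))(q-1)}{\Lambda(p-1)}\,\mathcal E+o(\mathcal E).$$
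For small $\tau$ this is eventually at most $\mathcal E$. Then $\|Pg\|_q\le(1+q\mathcal E)^{1/q}\le(1+p\mathcal E)^{1/p}=\|g\|_p$, a contradiction.

*Step 3: all exponents at once.* By Riesz–Thorin, the set of $(1/p,1/q)$ with $\|P\|_{p\to q}\le1$ is convex. It contains $(0,0)$ and $(1,1)$. In these coordinates, the curve $q=1+\Lambda(p-1)$ is the graph of $F_\Lambda(t)=t/(t+\Lambda(1-t))$.

Fix $\Lambda''\in(\Lambda',\Lambda)$. The difference $F_{\Lambda'}-F_{\Lambda''}$ is at least a positive multiple of $t(1-t)$. The piecewise linear interpolant of $F_{\Lambda''}$ on a grid of mesh $1/J$ has error $O(t(1-t)/J)$. For large $J$ it therefore lies below $F_{\Lambda'}$. Applying Step 2 at its finitely many interior nodes proves the first assertion.

For the second, (2) gives $Pg(x)\le M_a(P(x)\|P(y))^{1/a}(Pg^{a^*}(y))^{1/a^*}$. Integrating in $y$ with Hölder's inequality, and then in $x$, gives $\|P\|_{a^*\to a}^a\le\iint M_a\,d\mu\,d\mu$. If no $a_0$ worked, counterexamples for $a_0=2,3,\dots$ would contradict the first assertion with $\Lambda=5$ and $\Lambda'=4$. ∎

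### Proof of Lemma 3.4

Let $\phi_k=\mathrm{id}-\eta_k\nabla\mathcal L_{\mathcal B}$ for any batch $\mathcal B$, possibly the full dataset. Then $\phi_k(x)-\phi_k(y)=(1-\eta_k\lambda_0)(x-y)-\eta_kz$, where $\|z\|\le2L$ and $\langle z,x-y\rangle\ge(1-\lambda_0)\|x-y\|^2$. Expanding the square, as in Bassily et al. (2020), gives
$$\|\phi_k(x)-\phi_k(y)\|^2\le e^{-2\eta_k}\|x-y\|^2+4\rho^2\eta_k.\tag{4}$$
Define $v_{i,l}=\sum_{k=i}^{l-1}\eta_ke^{-2(t_l-t_{k+1})}$. Comparison with an integral gives $(1-e^{-2\tau})/2\le v_{i,l}\le\min\{\tau,2\}$. By (4) and Minkowski's inequality, for $r\ge0$,
$$\|x-y\|\le r+2\rho\sqrt{v_{i,k}}\ \Longrightarrow\ \|\phi_k(x)-\phi_k(y)\|\le e^{-\eta_k}r+2\rho\sqrt{v_{i,k+1}}.\tag{5}$$

Run chains from $x$ and $y$ with the same batches and noises. At step $k$, before adding the noise, move the second chain toward the first by $\sqrt{\eta_k}\,s_k$, or until they meet, where
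$$s_k=\sqrt{\eta_k}\,e^{-(t_l-t_{k+1})}\,e^{-\tau}\|x-y\|/v_{i,l}.$$
The sequence $r_i=\|x-y\|$, $r_{k+1}=e^{-\eta_k}r_k-\sqrt{\eta_k}\,s_k$ is nonnegative and has $r_l=0$. By (5), the final distance is at most $2\rho\sqrt{v_{i,l}}$.

Let $Q_{x,y}$ be the final law of the second chain. Its standard Gaussian noises have been shifted predictably by at most $s_k$. Composition bounds its divergence from $P_{i,l}(y)$ by $\frac a2\sum_ks_k^2\le a\|x-y\|^2/(e^{2\tau}-1)$.

Finally, $P_{i,j}(x)$ is sampled by drawing $Y\sim Q_{x,y}$, then its coupled point $X$, and then applying $P_{l,j}$ to $X$. Compare this with drawing $Y\sim P_{i,l}(y)$ and applying $P_{l,j}$ to $Y$. Composition and convexity give (3). ∎

## B. (Proofs) Privacy guarantee at every noise level

The variables of Section 3.2 change distances and times only by bounded factors. Since $V$ is smooth and convex, the following standard facts apply. See Bakry et al. (2014) for (S1)–(S3), Ambrosio et al. (2008) for (S4)–(S5), and Stein (1970) for (S6).

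- **(S1)** $\mathrm{Var}_\pi(S_tg)\le e^{-2t}\,\mathrm{Var}_\pi(g)$.
- **(S2)** $S_t\log g(x)\le\log S_tg(y)+\|x-y\|^2/(4t)$ for $g>0$.
- **(S3)** $W^2(\nu,S_t(x))\le4t\,\mathrm{KL}(\nu\|S_t(x))$.
- **(S4)** $W^2(\nu S_s,\nu S_t)\le(t-s)\big(\mathcal F(\nu S_s)-\mathcal F(\nu S_t)\big)$ for $0\le s<t$.
- **(S5)** For the Ornstein–Uhlenbeck semigroup $O_t$ and $\gamma=\mathcal N(0,I)$, $W^2(\nu O_h,\zeta)\le W^2(\nu,\zeta)+2h\big(\mathrm{KL}(\zeta\|\gamma)-\mathrm{KL}(\nu O_h\|\gamma)\big)$.
- **(S6)** $\|\sup_{t>0}|S_tg|\|_{L^2(\pi)}\le C\|g\|_{L^2(\pi)}$.

We also use the following consequence of data processing:
$$\nu(E)\ge\tfrac12\ \Longrightarrow\ \mu(E)\ge\tfrac14e^{-2\mathrm{KL}(\nu\|\mu)}.\tag{6}$$

### Proof of Lemma 3.5

Let $\nu_l=\nu P^l$, and let $\nu_l^+$ be its image under the random step $x\mapsto x-h\nabla V_{\mathcal B}(x)$. Then $W(\nu_l,\nu_l^+)\le hG\le C\rho\sqrt s$ and $\nu_l=\nu_{l-1}^+O_h$.

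Let $\xi$ be any law with $\mathcal F(\xi)<\infty$. The subgradient inequality along an optimal coupling gives
$$W^2(\nu_l^+,\xi)\le W^2(\nu_l,\xi)+2h\int V_{\mathcal D}\,d(\xi-\nu_l)+h^2G^2.$$
Add (S5) and use $|V-V_{\mathcal D}|\le1$. For $l\ge1$ we get
$$W^2(\nu_l^+,\xi)\le W^2(\nu_{l-1}^+,\xi)+2h\big(\mathcal F(\xi)-\mathcal F(\nu_l)\big)+C\rho^2h.\tag{7}$$

Let $g=d(\zeta S_s)/d\pi$. By reversibility, $S_sg=d(\zeta S_{2s})/d\pi$. Integrating (S2) over an optimal coupling of $x\sim\zeta$ and $y\sim\nu_l$ gives
$$\mathcal F(\zeta S_s)\le\mathcal F(\nu_l)-\mathrm{KL}(\nu_l\|\zeta S_{2s})+W^2(\nu_l,\zeta)/(4s).$$
Put $R=\max_{l\le u}W(\nu_l,\zeta)$ and sum (7) with $\xi=\zeta S_s$. For $j\le u$,
$$W^2(\nu_j^+,\zeta S_s)+2h\sum_{l=1}^j\mathrm{KL}(\nu_l\|\zeta S_{2s})\le W^2(\nu_0^+,\zeta S_s)+\tfrac12R^2+C\rho^2s.$$
The triangle inequality gives $R\le R/\sqrt2+W(\nu,\zeta)+2\sqrt{se_u}+C\rho\sqrt s$. This bounds $R$. The case $j=u$ then bounds the sum. ∎

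### Proof of Proposition 3.1

Fix $\|x\|\le8D$ and put $\omega_l=P^{N+l}(x)$. We show that the density of $\omega_k$ is not too small on most of the space, for most $k\in(2N,3N]$.

*Step 1: a global entropy bound.* The drift $\nabla V$ is bounded by $G$, so $W(\delta_0,\pi)\le G+\sqrt d\le D$. By (4) and the choice of $N$, $W(\omega_0,\pi P^N)\le C\rho$. By (7) with $\nu=\xi=\pi$, $W^2(\pi P^N,\pi)\le C\rho^2Nh$. Applying (7) with $\nu=\omega_0$ and $\xi=\pi$ now gives
$$\frac1N\sum_{l=1}^{3N}\mathcal F(\omega_l)\le C\rho^2.\tag{8}$$
The constant here does not depend on $C_0\ge2$.

*Step 2: choice of a level.* Set
$$\delta=e^{-C_1\rho^2},\qquad J=1+\log_2N,\qquad H=\log(16J/\delta).$$
We choose the universal constant $C_1$ large first, and then $C_0$ and a further constant $C_2$ large. For $b\ge\log2$, let
$$A^b=\big\{(l,y):1\le l\le3N,\ \tfrac{d\omega_l}{d\pi}(y)\ge e^{-b}\big\}.$$
Its sections satisfy $\omega_l(A^b_l)\ge1-e^{-b}$.

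For $2N<k\le3N$ and $u\in\{1,2,4,\dots,N\}$, define the local average
$$\mathcal M_ug(k,y)=\frac1u\sum_{k-2u<l\le k-u}S_{2uh}[g(l,\cdot)](y).$$
By (S6) and the Hardy–Littlewood inequality on $\mathbb Z$, the operator $\sup_u\mathcal M_u$ is bounded on $L^2(\text{counting}\otimes\pi)$ by a universal constant.

Consider the levels $b_r=\log2+rC_2\rho^2H$. The sets $A^{b_{r+1}}\setminus A^{b_r}$ are disjoint and have total measure at most $3N$. So for some $r\le C/\delta^2$, the sets $A=A^{b_r}$ and $A'=A^{b_{r+1}}$ satisfy
$$\frac1N\sum_{2N<k\le3N}\pi\big\{\sup_u\mathcal M_u1_{A'\setminus A}(k,\cdot)>\delta\big\}\le\frac1{16}.\tag{9}$$

*Step 3: the largest scale.* Fix $k$, and let $l$ be uniform in $(k-2N,k-N]$. Apply (6) to the two joint laws of $(l,y)$ with $y\sim\omega_l$ and $y\sim\pi$. By (8), the $\pi$-mean of $\mathcal M_N1_A(k,\cdot)$ is at least $e^{-C\rho^2}\ge2\delta$. By (S1), its variance is at most $e^{-4Nh}\le\delta^2/16$. Hence
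$$\pi\{\mathcal M_N1_A(k,\cdot)\le\delta\}\le1/16.\tag{10}$$

*Step 4: stopping scales.* Let $E_{k,u}$ be the set of $y\notin A'_k$ such that

- $\sup_{u'}\mathcal M_{u'}1_{A'\setminus A}(k,y)\le\delta$, and
- $u$ is the smallest scale with $\mathcal M_u1_A(k,y)>\delta$.

We claim that $\pi(E_{k,u})\le1/(16J)$. Suppose not.

Then there is $l\in(k-2u,k-u]$ such that the stationary diffusion satisfies $\Pr(Y_0\in E_{k,u},\,Y_{2uh}\in A_l)\ge e^{-H}$. Condition on this event, and let $\zeta$ and $\nu$ be the resulting laws of $Y_0$ and $Y_{2uh}$. The conditioned joint law has relative entropy at most $H$. The chain rule, (S3) and (S4) give
$$\mathcal F(\zeta)\le H,\qquad\mathcal F(\nu)\le H,\qquad W^2(\nu,\zeta)\le CHuh.$$

For $j\ge l$, let $\hat\omega_j=\pi(\cdot\mid A_l)P^{j-l}$. We call $\mathrm{KL}(\xi\|\hat\omega_j)$ the *cost* of a law $\xi$ at time $j$. The cost of $\nu$ at time $l$ is at most $H$.

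Since $\pi(A_l)\ge e^{-H}$, we have $\hat\omega_j\le e^{b_r+H}\omega_j$. Thus $\hat\omega_j$ gives mass at most $e^{H-C_2\rho^2H}$ to the complement of $A'_j$. By (6), if $C_2$ is large relative to the constants below, then
$$\text{every law of cost at most }C\rho^2H\text{ at time }j\le k\text{ gives }A'_j\text{ mass at least }\tfrac12.\tag{11}$$

Next we bound the numbers $e_v=W^2(\zeta,\zeta S_{vh})/(vh)$. Let $d_s=\mathcal F(\zeta S_{s/2})-\mathcal F(\zeta S_s)$. By (S4) and the triangle inequality,
$$\sqrt{e_v}\le\sum_{i\ge0}2^{-(i+1)/2}\sqrt{d_{2^{-i}vh}}.$$
The $d_s$ sum to at most $H$ over $s\in2^{\mathbb Z}h$. Young's convolution inequality gives
$$\sum_{v\text{ dyadic}}e_v\le6H.\tag{12}$$

We now steer the chain toward $\zeta$. Let $\nu^{(u)}=\nu P^{k-u-l}$. Its cost at time $k-u$ is at most $H$, and Lemma 3.5 gives $W^2(\nu^{(u)},\zeta)\le C\rho^2Huh$.

For $v=u/2,u/4,\dots,1$, take the laws $Q_{x',y'}$ of Lemma 3.4 over $v$ steps. Let $\nu^{(v)}$ be their mixture over an optimal coupling of $x'\sim\zeta$ and $y'\sim\nu^{(2v)}$. It lies within $C\rho\sqrt{vh}$ of $\zeta P^v$. Lemma 3.5, started at $\zeta$, then gives
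$$W^2(\nu^{(v)},\zeta)\le C(\rho^2+e_v)\,vh.\tag{13}$$
By the chain rule, passing from $\nu^{(2v)}$ at time $k-2v$ to $\nu^{(v)}$ at time $k-v$ adds at most $CW^2(\nu^{(2v)},\zeta)/(vh)$ to the cost. By (12) and (13), the cost of $\nu^{(v)}$ is at most $C\rho^2H$ as long as $\log_2(u/v)\le12H+2$. There are two cases.

*Case 1: $\log_2u\ge12H+2$.* By (12), some $v$ with $2\le\log_2(u/v)\le12H+2$ has $e_v+e_{2v}\le1$. By (13) and Lemma 3.5,
$$\frac1v\sum_{j=1}^v\mathrm{KL}\big(\nu^{(2v)}P^j\,\|\,\zeta S_{2vh}\big)\le C\rho^2.$$
This bound does not involve $H$. Running the chain does not increase the cost, so (11) gives $\nu^{(2v)}P^j(A'_{k-2v+j})\ge1/2$ for $1\le j\le v$. Applying (6) with $j$ uniform,
$$\int\mathcal M_v1_{A'}(k,y)\,d\zeta(y)=\frac1v\sum_{j=1}^v\zeta S_{2vh}(A'_{k-2v+j})\ge e^{-C\rho^2}>2\delta.$$
But $\zeta$ is carried by $E_{k,u}$, where $\mathcal M_v1_{A'}\le2\delta$ because $v<u$. This is a contradiction.

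*Case 2: $\log_2u<12H+2$.* The law $\nu^{(1)}$ has cost at most $C\rho^2H$ at time $k-1$, and $W^2(\nu^{(1)},\zeta S_h)\le C\rho^2Hh$. We use the last step to reach $\zeta$ exactly.

With $g=d\zeta/d\pi$, define $Q(y,dz)=g(z)S_h(y,dz)/S_hg(y)$. This kernel maps $\zeta S_h$ to $\zeta$, and
$$\int\mathrm{KL}(Q(y)\|S_h(y))\,d(\zeta S_h)(y)=\mathcal F(\zeta)-\mathcal F(\zeta S_h)\le H.$$
Given the batch, $P(x')$ is the time-$h$ law of an Ornstein–Uhlenbeck process started at $y$ with the extra drift $e^{-t}(x'-h\nabla V_{\mathcal B}(x')-y)/h$. This differs from $-\nabla V$ by at most $2G+\|x'-y\|/h$. Girsanov's theorem and convexity give
$$R_2(S_h(y)\|P(x'))\le C\big(\rho^2+\|x'-y\|^2/h\big).$$
By the Donsker–Varadhan inequality,
$$\mathrm{KL}(Q(y)\|P(x'))\le2\,\mathrm{KL}(Q(y)\|S_h(y))+R_2(S_h(y)\|P(x')).$$
Couple $x'\sim\nu^{(1)}$ optimally with $y\sim\zeta S_h$ and use the chain rule. It follows that $\zeta$ has cost at most $C\rho^2H$ at time $k$. Then (11) contradicts $\zeta(A'_k)=0$. This proves the claim.

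*Step 5: conclusion.* There are $J$ scales. By (9), (10) and the claim, the average of $\pi(A'_k)$ over $2N<k\le3N$ is at least $13/16$. On $A'$ the density is at least $e^{-b}$, where $b\le e^{C\rho^2}\log(J+1)$ can be taken independent of $x$.

Given two starting points, there is therefore a $k\le3N$ at which both densities are at least $e^{-b}$ on a set of $\pi$-measure at least $1/2$. The total variation distance at time $N+k$ is at most $1-e^{-b}/2$, and it cannot increase afterwards. ∎

### Proof of Theorem 3.1

We verify the criterion of Lemma 3.3 for $P^{4Nr}$ under any marginal $\mu_i$, for a suitable $r$. Double integrals are with respect to $\mu_i\otimes\mu_i$.

Unrolling the recursion shows that $X_i$ is within distance $G$ of a centered Gaussian with covariance at most $2I$. Hence $\int\|x\|\,d\mu_i\le D$ and $\iint e^{\|x-y\|^2/(32D^2)}\le2$.

*Total variation.* We use Harris's argument. Let $p$ be the overlap in Proposition 3.1, and put $U(x,y)=(\|x\|+\|y\|)/D$. After $4N$ steps, the mean of $U$ is at most $U/2+2$. Under a maximal coupling, the mean of $1_{x\ne y}(1+pU/4)$ is therefore at most

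- $1-p/2+pU/8$ if $U\le8$, and
- $1+3pU/16$ if $U>8$.

Both are at most $(1-p/6)(1+pU/4)$. Thus $\iint\mathrm{TV}(P^{4Nr}(x),P^{4Nr}(y))\le2e^{-rp/6}$.

*Moments.* Let $a=2a_0$. For dyadic $u$, let $\Gamma_u$ be the supremum of $M^a_{0,u}$ over pairs within distance $2\rho\sqrt{u\eta}$ in the $\theta$ variable. By (4), $\Gamma_1\le e^{C\rho^2}$. By (3), $\Gamma_{2u}\le e^{C\rho^2}\Gamma_u$. So $\Gamma_N\le(2N)^{C\rho^2}$.

Since $e^{2N\eta}\ge D^{C_0}$, one more use of (3) and data processing give
$$M^a_{0,4Nr}(x,y)\le e^{\|x-y\|^2/(32D^2)}(2N)^{C\rho^2}.$$

*Combining the bounds.* For a likelihood ratio $z$ we have $|z^{a_0}-1|\le a_0|z-1|\max(1,z)^{a_0-1}$. Cauchy–Schwarz then gives $M_{a_0}\le1+2a_0\sqrt{\mathrm{TV}\cdot M_{2a_0}}$. A second use of Cauchy–Schwarz yields
$$\iint M^{a_0}_{0,4Nr}\le1+4a_0e^{-rp/12}(2N)^{C\rho^2}.$$
For $r=\lceil C\rho^2\log(2N)/p\rceil$ with $C$ large, this is at most $1+1/a_0$. So $P^{4Nr}$ is $4$-hypercontractive under every $\mu_i$.

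Cut the run into $B$ blocks of $4Nr$ steps, with the first possibly shorter. Apply Lemma 3.2 with $w_b=4^b$ and $a_b=1+2^{b-B+1}(\alpha-1)$ for $b\ge1$. By Lemma 3.1 we may take $\chi=CL^2/(n^2\sigma^2)$. In the original units,
$$R_\alpha(\mu'_K\|\mu_K)\le4\alpha\chi\cdot4Nr\eta\le C\,Nh\,r\,\frac{\alpha L^2}{\lambda n^2\sigma^2}.$$
Finally, $Nh\le C\rho^2\log D$, and both $\log D$ and $\log(2N)$ are at most $C\rho\log\frac{4d}{\eta\lambda}$. Since $\log\frac{4d}{\eta\lambda}>2$, all factors are absorbed in $(\log\frac{4d}{\eta\lambda})^{\exp(C\rho^2)}$. ∎

## C. (Proofs) Sharp privacy guarantee for small step sizes

**Lemma C.1** (Exponential moments). *Let $r_k\ge0$ be adapted, with $r_i$ deterministic and $r_{k+1}\le\|b_k+z_k\|$. Suppose that $b_k$ is known at time $k$ and $\|b_k\|^2\le e^{-2\eta_k}r_k^2+\xi^2\eta_k$. Suppose also that $z_k$ is conditionally centered and $\|z_k\|\le\xi\sqrt{\eta_k}$. If $0\le8s\xi^2v_{i,j}\le1$, then*
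$$\mathbb Ee^{sr_j^2}\le\exp(2sr_i^2+5s\xi^2v_{i,j}).$$

*Proof.* By Hoeffding's lemma, the conditional mean of $e^{s'r_{k+1}^2}$ is at most
$$\exp\big(s'(1+2s'\xi^2\eta_k)\|b_k\|^2+s'\xi^2\eta_k\big).$$
Set $s_j=s$ and $s_k=e^{-2\eta_k}s_{k+1}(1+2s_{k+1}\xi^2\eta_k)$. Backward induction gives $s_k\le2se^{-2(t_j-t_k)}$, because the product of the factors in parentheses is at most $e^{4s\xi^2v_{i,j}}\le2$. Iterate the conditional bound. The additive terms total at most $\frac52\xi^2\sum_ks_{k+1}\eta_k\le5s\xi^2v_{i,j}$. ∎

The next lemma uses the refined basic coupling of Luo and Wang (2019), with a concave distance as in Eberle and Majka (2019).

**Lemma C.2** (Merging). *Let $10\rho\le\xi\le1$, $\tau=t_j-t_i$ and $\bar\eta=\max_{i\le k<j}\eta_k$. Two copies of the chain can be coupled so that their distance $r_k$ satisfies the hypotheses of Lemma C.1 and*
$$\Pr(r_j>0)\le26\Big[\Big(\frac{r_i}{\xi\sqrt\tau}\Big)^{1/2}+8\Big(\frac{\bar\eta}\tau\Big)^{1/4}\Big].$$

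*Proof.* Use the same batches in both copies and condition on them. Let $\hat r$ be the distance after the $k$-th subgradient step, and put $s_k=\xi\sqrt{\eta_k}$ and $\bar s=\xi\sqrt{\bar\eta}$. Let $u$ be parallel to the difference of the two points, with norm $\min(\hat r,s_k)/\sqrt{\eta_k}\le1$.

Obtain the second noise from the first by one Metropolis step for $\mathcal N(0,I)$, with proposal $\pm u$. It is again standard Gaussian. Each of the two moves occurs with the same probability $\Phi(-\|u\|/2)\ge1/4$, where $\Phi$ is the normal distribution function. Before projection, the distance is therefore $\hat r\pm\min(\hat r,s_k)$ with these probabilities, and $\hat r$ otherwise. With (4), this gives the hypotheses of Lemma C.1. Merged copies stay merged.

Let $\psi(r)=\sqrt r+8\sqrt{\bar s}\,1_{r>0}$, and condition on $r_k=r>0$. If $\hat r\le s_k$, the copies merge with probability at least $1/4$, so
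$$\mathbb E\psi(r_{k+1})\le7\sqrt{\bar s}\le\psi(r)-\sqrt{\bar s}.$$
If $\hat r>s_k$, then (4) gives $\hat r^2\le r^2+s_k^2/25$, and so $\hat r^2\le\frac{25}{24}r^2$. Using $\sqrt{1+t}+\sqrt{1-t}\le2-t^2/4$,
$$\mathbb E\sqrt{r_{k+1}}\le\sqrt{\hat r}-\frac{s_k^2}{16\hat r^{3/2}}\le\sqrt r+\frac{s_k^2}{100r^{3/2}}-\frac{s_k^2}{17r^{3/2}}\le\sqrt r-\frac{s_k^2}{25r^{3/2}}.$$

Put $R=\xi\sqrt\tau\ge\bar s$. Then $\psi(r_k)$ is a supermartingale, with drift at most $-\xi^2\eta_k/(25R^{3/2})$ while $0<r_k\le R$. The distance ever exceeds $R$ with probability at most $\psi(r_i)/\sqrt R$. Summing the drift shows that it stays in $(0,R]$ with probability at most $25\psi(r_i)/\sqrt R$. ∎

### Proof of Lemma 3.6

Choose $\vartheta\le1/8$ small in terms of $\delta$. Put $A=a^2/\vartheta$ and $\xi^2=1/(64A)$, and then choose $\rho_0\le\xi/10$ small. We induct on $j-i$, with $\tau=t_j-t_i$.

Suppose first that some step has $\eta_k\ge\vartheta\tau$. This includes the case $j=i+1$. Use identical batches and noises before step $k$. By (4), the two means at that step are at squared distance at most $\|x-y\|^2+4\rho^2\tau$. Joint convexity and data processing give
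$$M^a_{i,j}(x,y)\le e^{2A\rho^2}e^{A\|x-y\|^2/\tau},$$
which suffices for small $\rho_0$.

Otherwise, split the steps into three consecutive groups, each of duration at least $\tau/4$. On the first, use (3). This costs a factor at most $e^{2a^2\|x-y\|^2/\tau}\le e^{A\|x-y\|^2/\tau}$ and leaves points within distance $2\rho\sqrt\tau$.

On the second, use the coupling of Lemma C.2. By Lemmas C.1 and C.2, the resulting distance $r$ satisfies
$$\mathbb Ee^{8Ar^2/\tau}\le2,\qquad\Pr(r>0)\le26\big[(4\rho/\xi)^{1/2}+8(4\vartheta)^{1/4}\big]\le\delta^2/8.$$
On the third, use the induction hypothesis if $r>0$, and $M^a=1$ if $r=0$. By joint convexity and Cauchy–Schwarz, the supremum in (3) is at most
$$1+2\,\mathbb E\big[1_{r>0}\,e^{4Ar^2/\tau}\big]\le1+\delta.\qquad∎$$

### Proof of Proposition 3.2

Suppose there is a sequence of counterexamples with $\rho\to0$ and $\max_k\eta_k\to0$. Pass to a subsequence with $t_i\to s\in[\kappa,\infty]$ and $t_j-t_i\to\tau\in[\kappa,3\kappa]$. Then $v_{0,i}\to v_*=(1-e^{-2s})/2$, and
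$$\frac{w(t_j)}{w(t_i)}\to1+\frac{\int_0^\tau e^{2(1-\kappa)t}\,dt}{\int_0^se^{-2(1-\kappa)t}\,dt}<1+\frac{e^{2\tau}-1}{2v_*}.$$
Choose $\tau'<\tau$ and $v>v_*$ so that $\Lambda=1+(e^{2\tau'}-1)/(2v)$ still exceeds this limit. Write $P=P_{i,j}$. By Lemma 3.3, it suffices to show that $\limsup\|P\|_{p\to q}\le1$ for each fixed $p>1$ and $q=1+\Lambda(p-1)$. We may restrict to functions $g$ bounded above and away from zero.

Apply (3) with $a=p^*$ at the first $l$ with $t_l-t_i\ge\tau'$. By Lemma 3.6, with $\delta$ arbitrarily small, the supremum in (3) tends to $1$. So (2) gives, uniformly in $x$, $y$ and $g$,
$$Pg(x)\le(1+o(1))\exp\Big(\frac{\|x-y\|^2}{2v(q-p)}\Big)\big(Pg^p(y)\big)^{1/p}.\tag{14}$$

Fix the vector $z$ of the first $i$ noises. Let $X(z)$ be the iterate $\theta_i$, which is still random through the batches. Let $\bar X(z)$ be the full-batch iterate with the same noises. By (5) and Cauchy–Schwarz,
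$$\|\bar X(z)-\bar X(z')\|\le\sqrt{v_{0,i}}\,(\|z-z'\|+2\rho).$$

The minibatch error at step $k$ is conditionally centered and has norm at most $2\eta_kL\le2\rho\sqrt{\eta_k}$. So Lemma C.1 applies to $E(z)=\|X(z)-\bar X(z)\|$ with $\xi=2\rho$. It gives $\sup_z\mathbb Ee^{s'E(z)^2}\to1$ for every fixed $s'>0$. Since $v>v_*$, there is a fixed $C'$ such that eventually
$$\|X(z)-X(z')\|^2\le v\|z-z'\|^2+C'\big(\rho^2+E(z)^2+E(z')^2\big).$$

Insert this in (14), with independent batches for $z$ and $z'$. Average over the second batches using Hölder's inequality, and take the $L^q$ norm over the first. With $F_1(z)=(\mathbb E[Pg(X(z))^q])^{1/q}$ and $F_2(z)=(\mathbb E[Pg^p(X(z))])^{1/p}$, we get
$$F_1(z)\le(1+o(1))\inf_{z'}F_2(z')\exp\frac{\|z-z'\|^2}{2(q-p)}.$$

Bobkov, Gentil and Ledoux (2001, Theorem 2.1) show that, under the standard Gaussian measure, $\|e^{Q_t\varphi}\|_{p+t}\le\|e^\varphi\|_p$ for bounded measurable $\varphi$. Here $Q_t\varphi(z)=\inf_{z'}[\varphi(z')+\|z-z'\|^2/(2t)]$. Taking $\varphi=\log F_2$ and $t=q-p$ gives
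$$\|Pg\|_{L^q(\mu_i)}=\|F_1\|_q\le(1+o(1))\|F_2\|_p=(1+o(1))\|g\|_{L^p(\mu_j)}.\qquad∎$$

### Proof of Theorem 3.2

By joint convexity we may fix $\theta_0$, and we may assume $\kappa<1/2$. For small $c$, Lemma 3.1 allows $\chi=(1+\kappa)L^2/(n^2\sigma^2)$.

Cut the run into blocks with durations in $[\kappa/\lambda,3\kappa/\lambda]$, or use a single block if $T<\kappa/\lambda$. Let $s_b$ be the end time of block $b$, with $s_0=0$, and put $\lambda'=(1-\kappa)\lambda$. Choose
$$w_b=e^{2\lambda's_b}-1,\qquad a_b=1+\frac{2(\alpha-1)e^{\lambda's_b}}{e^{\lambda'T}+1}\le2\alpha.$$
Proposition 3.2 supplies the hypercontractivity required by Lemma 3.2. The condition on the $a_b$ holds because
$$\sum_b(w_b-w_{b-1})e^{-\lambda's_b}\le\int_0^T2\lambda'e^{\lambda't}\,dt=2(e^{\lambda'T}-1).$$
Also $\sum_be^{\lambda's_b}(s_b-s_{b-1})\le e^{3\kappa}(e^{\lambda'T}-1)/\lambda'$. Lemma 3.2 now gives
$$R_\alpha(\mu'_K\|\mu_K)\le\alpha\chi e^{3\kappa}\frac2{\lambda'}\tanh\frac{\lambda'T}2\le\frac{(1+\kappa)e^{3\kappa}}{1-\kappa}\cdot\frac{2\alpha L^2}{\lambda n^2\sigma^2}\tanh\frac{\lambda T}2.$$
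Replacing $\kappa$ by a small multiple of itself finishes the proof. ∎

### Proof of Proposition 3.3

Take $\mathcal D=(-L,\dots,-L)$, and obtain $\mathcal D'$ by changing one record to $L$. Put $r=1-\eta\lambda$. Then $\mu_K$ is Gaussian with variance $s^2=2\eta\sigma^2\frac{1-r^{2K}}{1-r^2}$. The law $\mu'_K$ is its convolution with the law of
$$U=\frac{2\eta L}m\sum_{k<K}r^{K-1-k}I_k,$$
where the $I_k$ are independent Bernoulli variables of mean $m/n$.

Test (2), with $p=1$ and $p'=\alpha^*$, on $g(\theta)=e^{t\theta}$. Use $\mathbb Ee^{tU}\ge e^{t\mathbb EU}$ and optimize over $t$. This gives
$$R_\alpha(\mu'_K\|\mu_K)\ge\frac{\alpha(\mathbb EU)^2}{2s^2}=\frac{\alpha L^2(2-\eta\lambda)}{\lambda n^2\sigma^2}\cdot\frac{1-r^K}{1+r^K}\ge\underline\varepsilon,$$
since $r^K\le e^{-\lambda T}$.

With probability $(m/n)^K$, all $I_k$ equal $1$ and $U=\frac nm\mathbb EU$. Keeping only this component of $\mu'_K$ gives
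$$M_\alpha(\mu'_K\|\mu_K)\ge(m/n)^{\alpha K}\exp\big((\alpha-1)\tfrac{n^2}{m^2}\,\underline\varepsilon\big),$$
which is the second bound. ∎
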